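# An Exponential Lower Bound for Solving LP-Type Problems Deterministically

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek, Sharir and Welzl showed that a basis-regular LP-type problem with $n$ constraints and combinatorial dimension $\delta$ can be solved with an expected number of $e^{O(\sqrt{\delta\ln n}+\ln n)}$ violation tests and basis computations. We prove that randomization is indispensable for this result. A deterministic algorithm which has access to the problem only through these two primitives needs

$$2^{\Omega(\delta)}$$

of them in the worst case, for every $n\ge(1+2^{-16})\delta$. If $2\le n-\delta=o(n)$, it needs

$$\binom{n}{\delta+1}^{1-o(1)},$$

so that exhaustive search is essentially optimal. Both bounds hold for nondegenerate problems, and they persist if the algorithm may ask for the value of any set of at most $\delta+1$ constraints. The hard instances are abstract; we do not claim that they are linear programs.

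KEYWORDS: combinatorial optimization, LP-type problems, derandomization, query complexity, adversary arguments.

## 1 Introduction

LP-type problems were introduced by Sharir and Welzl [ShW] as a common setting for linear programming, smallest enclosing balls and many related tasks. An algorithm in this setting never sees the constraints themselves. It can test whether a constraint is violated by a basis, and it can compute the new basis after one constraint has been added. Matoušek, Sharir and Welzl [MSW, Theorem 8] proved that a basis-regular problem with $n$ constraints and combinatorial dimension $\delta$ is solved by a simple randomized algorithm with an expected number of at most

$$e^{2\sqrt{\delta\ln((n-\delta)/\sqrt\delta)}+O(\sqrt\delta+\ln n)} \tag{1.1}$$

such operations (for $n-\delta\ge\sqrt\delta$). Kalai [Kal] had obtained a similar bound for linear programming shortly before, also by a randomized method. One would like to know whether the axioms behind (1.1) suffice for a *deterministic* subexponential algorithm.

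In this paper we show that they do not. Put $m=n-\delta$ and assume $m\ge2$. Every deterministic algorithm which solves all basis-regular LP-type problems by means of the two primitives uses at least

$$\frac12\left(\frac{n}{64\,m\log_2^2(en/m)}\right)^{m-1}-1 \tag{1.2}$$

of them on some input. Computation between the primitive operations is free, and memory is unlimited.

If $m$ is a small constant fraction of $\delta$, then (1.2) is $2^{\Omega(\delta)}$, while (1.1) is $e^{O(\sqrt{\delta\ln\delta})}$. Exhaustive search takes $O(\binom n{\delta+1})$ operations, so the deterministic complexity is $2^{\Theta(\delta)}$ in this case. If $m=o(n)$, then (1.2) matches exhaustive search even in the leading constant of the exponent. The algorithm is not required to move by pivot steps: in the instances behind (1.2) every set of $\delta$ constraints is a basis, and the algorithm may inspect any of them at any time.

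Earlier lower bounds are of three kinds. The first kind concerns particular algorithms. Matoušek [Mat] constructed LP-type problems on which the algorithm of [MSW] needs $e^{\Omega(\sqrt\delta)}$ operations. Friedmann, Hansen and Zwick [FHZ] proved a superpolynomial bound for it on actual linear programs.

The second kind concerns a weaker oracle, and it is the closest in spirit to our result. Gärtner [Gär1] showed that his *abstract optimization problems* have subexponential randomized but exponential deterministic complexity. His oracle only returns some better solution, and the adversary is free to order the solutions as it likes. An adversary for LP-type problems has to return true optima, respect locality, and keep the bases of all subproblems small. Gärtner's argument does not provide this.

The third kind concerns acyclic unique sink orientations of the $\delta$-cube, which are basis-regular LP-type problems with $2\delta$ constraints (see [Mat, Gär2]). Schurr and Szabó [ScS] proved a deterministic bound of $\Omega(\delta^2/\log\delta)$, which was extended to randomized algorithms in [BFHS]. Very recently, Baligács, Disser and Mosis [BDM] obtained $\delta^{\Omega(\log\delta)}$. This is the best published bound we know of that applies to all deterministic algorithms in the framework. It also holds for randomized algorithms, and for a narrower class of instances, so it is not subsumed by ours.

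On the algorithmic side, Chazelle and Matoušek [ChM] derandomized Clarkson's algorithm [Cla] under additional assumptions, with running time $\delta^{O(\delta)}n$; see also [Cha]. Our result says nothing about methods which compute with the coefficients of a linear program.

Our adversary keeps a large set of $0/1$-vectors, and each query makes it discard an exponentially small part. A set of constraints remains a contender for the optimum as long as a certain polyhedron associated with it meets the convex hull of the remaining vectors. Locality then comes from smooth convex programming. The main difficulty is to bound the size of the bases. We overcome it by replacing the convex hull with a smaller polytope which meets the same polyhedra, and which is chosen anew after every query.

Section 2 fixes the notation. Section 3 describes the adversary and derives the bounds from a lemma which turns its moves into an LP-type problem. That lemma is proved in Section 4. Section 5 treats stronger primitives and algorithms with few random bits.

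## 2 Notation and Basics

We follow the terminology of [MSW, Section 5]. Let $H=\{1,\dots,n\}$ be the set of *constraints*, and let $w$ map the subsets of $H$ to a linearly ordered set with least element $-\infty$. We write $G+h$ for $G\cup\{h\}$, and we say that $h$ is *violated by* $G$ if $w(G+h)>w(G)$. The pair $(H,w)$ is an *LP-type problem* if the following holds for all $F\subseteq G\subseteq H$.

> (*Monotonicity*) $w(F)\le w(G)$.
>
> (*Locality*) If $w(F)=w(G)>-\infty$, then every constraint violated by $G$ is violated by $F$.

A *basis* is a set whose value exceeds $-\infty$ and the values of all its proper subsets. A *basis of* $G$ is a basis $B\subseteq G$ with $w(B)=w(G)$. The *combinatorial dimension* $\delta$ is the largest size of a basis. The problem is *basis-regular* if, for every basis $B$ of size $\delta$ and every $h$, all bases of $B+h$ have size $\delta$.

To *solve* the problem is to find a basis of $H$, given an initial basis of size $\delta$. Both *primitive operations* take a basis $B$ and a constraint $h$. A *violation test* tells whether $h$ is violated by $B$, and a *basis computation* returns a basis of $B+h$.

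Throughout, $m=n-\delta\ge 1$, and a set $G\subseteq H$ is *large* if $|G|\ge\delta$. We call an LP-type problem *simple* if its bases are exactly the $\delta$-element sets, and these have pairwise distinct values.

**Lemma 1** (i) *A simple problem is basis-regular, and every large set has a unique basis.*

(ii) *In any LP-type problem, a basis which violates no constraint is a basis of $H$.*

(iii) *A basis-regular problem can be solved deterministically with at most $2\binom n{\delta+1}$ primitive operations.*

*Proof.* Part (i) is immediate. For (ii), add the constraints to the basis one at a time; by locality the value never changes. For (iii), keep a current basis $B$. As long as some set $B+h$ with $h\notin B$ has not been examined, test whether $h$ is violated, and if so replace $B$ by a basis of $B+h$. The current value is always at least that of every examined set. Hence (ii) applies when the process stops. □

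It is convenient to grant the algorithm more than the two primitives. For $1\le k\le m$, a *$k$-query* to a simple problem names any set $G$ with $|G|\le n-k$. The answer consists of $w(G)$ and, if $G$ is large, the basis of $G$. For $m\ge2$, either primitive operation can be carried out with one $(m-1)$-query.

We use the parameters

$$L=\log_2\frac{en}{m},\qquad p=\frac{16mL^2}{n},\qquad \beta=1-\frac1L,\qquad \varepsilon=2^{-mL-1}.$$

The bounds to be proved are void if $4p\ge1$, so we assume $p<1/4$. Then $n/m>64$, and thus $L>7$. Note that $p\ge2^{-L}$, and that $H$ has at most $(en/m)^m=2^{mL}$ subsets of size at most $m$.

By $\mu$ we denote the probability measure on $\{0,1\}^n$ under which the coordinates are independent, each being $1$ with probability $p$.

## 3 The Adversary

With a set $G\subseteq H$ we associate the polyhedron

$$Q(G)=\{y\in\mathbb R^n;\ y_h\ge\beta\text{ for all }h\notin G\}.$$

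It grows with $G$, and $Q(H)=\mathbb R^n$. We say that $G$ *reaches* a set $A\subseteq\{0,1\}^n$ if $Q(G)$ meets the convex hull $\operatorname{conv}(A)$. The state of the adversary will be such a set $A$. Large sets which reach $A$ will eventually get higher values than those which do not.

The adversary maintains one invariant. For $P\subseteq H$ let

$$A[P]=\{x\in A;\ x_h=1\text{ for all }h\in P\}.$$

We call $A$ *thick* if, for every $P$ with $|P|\le m$, the set $A[P]$ is either empty or has measure at least $\varepsilon$. The empty set is thick. So is $\{0,1\}^n$, because $p^m\ge2^{-mL}$.

A *chain* is a sequence of thick sets

$$\{0,1\}^n=A_0\supseteq A_1\supseteq\dots\supseteq A_{q-1}\supsetneq A_q=\emptyset .$$

The *level* of a large set $G$ is the least $t$ such that $G$ does not reach $A_t$. Levels lie between $1$ and $q$, they are monotone in $G$, and $H$ has level $q$. The next lemma says that the levels can be refined to a simple problem, and that the refinement of one level does not depend on later ones. Tuples are ordered lexicographically, and $\sigma(B)$ stands for $\sum_{h\in B}2^h$.

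**Lemma 2** *To every pair of thick sets $A\supseteq A'$ with $A\ne\emptyset$ one can assign a function $v_{A,A'}$ with values in $\mathbb R^2$, defined on the large sets which reach $A$ but not $A'$, so that the following holds. For every chain, the function*

$$w(G)=\begin{cases}(t,\ v_{A_{t-1},A_t}(G))&\text{if $G$ is large and has level $t$,}\\ -\infty&\text{if $G$ is not large}\end{cases} \tag{3.1}$$

*defines a simple LP-type problem of combinatorial dimension $\delta$. If $B$ is the basis of a large set $G$, then the last component of $w(G)$ is $\sigma(B)$.*

We fix such an assignment. The adversary changes its state by the following procedure.

```
function procedure ROUND(A, G);                    /* A thick, |G| ≤ n − k
    choose X ⊆ H − G with |X| = k;
    delete from A all x with Σ_{h∈X} x_h ≥ βk;     /* cut
    while 0 < μ(A[P]) < ε for some P with |P| ≤ m do
        delete A[P] from A;                        /* prune
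    return A;
```

The returned set is thick. It is not reached by $G$, since $\sum_{h\in X}y_h$ is less than $\beta k$ on its convex hull and at least $\beta k$ on $Q(G)$. The pruning step, and the way we account for it, are modeled on Razborov's closure operation [Raz] in the probabilistic form due to Rossman [Ros].

The adversary starts with $A_0=\{0,1\}^n$. On receiving the $t$-th query $G_t$, it sets $A_t:=\texttt{ROUND}(A_{t-1},G_t)$ and answers according to (3.1). If $G_t$ is large, its level is at most $t$. Therefore its value and its basis are determined by $A_0,\dots,A_t$, and the answer is correct for *every* chain which begins in this way. The adversary can go on as long as its set is nonempty.

We now estimate how much is deleted. A vector removed by a cut has ones on some subset of $X$ of size at least $\beta k$. Since $p^{-1/L}\le2$, one cut removes measure at most

$$2^kp^{\beta k}=\bigl(2p\cdot p^{-1/L}\bigr)^k\le(4p)^k .$$

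A set $P$ is used for pruning at most once in the whole game, because $A[P]$ stays empty afterwards. All pruning steps together thus remove measure at most $2^{mL}\varepsilon=1/2$. Hence

$$\mu(A_t)\ge\tfrac12-t(4p)^k . \tag{3.2}$$

Suppose that a deterministic algorithm solves all simple problems with at most $T$ $k$-queries, where $T+1<\frac12(4p)^{-k}$. Give it the initial basis $\{1,\dots,\delta\}$ and run it against the adversary. By (3.2), the adversary's set stays nonempty for $T+1$ rounds. During this time the answers are those of a simple problem, as we can complete the chain by appending $\emptyset$. So the algorithm stops after $t\le T$ queries and outputs a set $B$ of size $\delta$.

Now play one more round with $B$ as the query; this is allowed, since $\delta\le n-k$. Then append $A_{t+2}=\emptyset$. On the simple problem defined by this chain, the algorithm receives the same answers as before and again outputs $B$. But $B$ has level at most $t+1$, while $H$ has level $t+2$. Thus $w(B)<w(H)$, a contradiction. With Lemma 2, which is proved in the next section, we have shown:

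**Theorem 3** *Let $m=n-\delta$ and $1\le k\le m$. A deterministic algorithm which solves all simple LP-type problems with $n$ constraints and combinatorial dimension $\delta$ by means of $k$-queries makes at least*

$$\frac12\left(\frac{n}{64\,m\log_2^2(en/m)}\right)^{k}-1$$

*queries in the worst case. For $m\ge2$, the bound with $k=m-1$ applies to the number of violation tests and basis computations.* □

To get an exponential bound, take $m=\lfloor\delta/2^{16}\rfloor$ with $\delta\ge2^{17}$. The function $u/(64\log_2^2(eu))$ is increasing for $u\ge e$, and it exceeds $2$ at $u=2^{16}$. Hence the base of the power in Theorem 3 is at least $2$.

Further constraints can be added by letting the value of a set be that of its intersection with $H$. This preserves the axioms and creates no new bases. A question about at most $\delta+1$ constraints of the enlarged problem is answered by one $(m-1)$-query to the original one. We obtain:

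**Corollary 4** *Let $n\ge(1+2^{-16})\delta$. A deterministic algorithm which solves all basis-regular LP-type problems with $n$ constraints and combinatorial dimension $\delta$ by means of violation tests and basis computations needs at least*

$$2^{\lfloor\delta/2^{16}\rfloor-2}-1$$

*such operations in the worst case. This holds even if all bases have size $\delta$ and pairwise distinct values.* □

Next let $2\le m=o(n)$, so that $L\to\infty$. The base of the power in Theorem 3 equals $2^L/(64eL^2)=2^{(1-o(1))L}$, whereas

$$\binom n{\delta+1}=\binom n{m-1}\le\Bigl(\frac{2en}{m}\Bigr)^{m-1}=2^{(L+1)(m-1)} .$$

Together with Lemma 1(iii) this gives:

**Corollary 5** *For $n\to\infty$ and $2\le n-\delta=o(n)$, the worst-case number of violation tests and basis computations needed to solve basis-regular LP-type problems deterministically lies between $\binom n{\delta+1}^{1-o(1)}$ and $2\binom n{\delta+1}$.* □

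## 4 Refining the Levels

This section contains the proof of Lemma 2. We first replace the convex hulls by polytopes in which every point has $m$ coordinates above $\beta$. Then we describe these polytopes by a smooth convex function, and finally we read off the bases from its minimizers.

**Shrinking the hulls.** For $S\subseteq H$ and $x\in\{0,1\}^n$, let $\rho(S,x)$ be the number of $h\in S$ with $x_h=0$. For a nonempty set $D\subseteq\{0,1\}^n$ put $\rho(S,D)=\min_{x\in D}\rho(S,x)$. We need a one-sided concentration inequality of the type proved by Talagrand [Tal], and we include its proof by his induction.

**Lemma 6** *Let $S$ contain each element of $H$ independently with probability $p/2$. Then $\mathbf E\,2^{\rho(S,D)}\le1/\mu(D)$ for every nonempty $D\subseteq\{0,1\}^n$.*

*Proof.* We keep $p$ fixed and use induction on $n$, the case $n=0$ being trivial. We may assume that $D$ is closed under changing ones to zeros, since passing to this closure leaves $\rho$ unchanged and does not decrease the measure.

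Let $D_0\supseteq D_1$ be the subsets of $\{0,1\}^{n-1}$ obtained from $D$ by fixing the last coordinate to $0$ and $1$. Let $a>0$ and $\lambda a$ be their measures. Then $0\le\lambda\le1$ and $\mu(D)=a(1-p(1-\lambda))$.

Put $S'=S-\{n\}$. If $n\notin S$, then $\rho(S,D)\le\rho(S',D_0)$. If $n\in S$, then $\rho(S,D)\le1+\rho(S',D_0)$, and also $\rho(S,D)\le\rho(S',D_1)$ unless $\lambda=0$. With the convention $1/0=\infty$ we have $\min\{2,1/\lambda\}\le1+2(1-\lambda)$. The induction hypothesis therefore gives

$$\mathbf E\,2^{\rho(S,D)}\le\frac1a\Bigl(1-\frac p2+\frac p2\min\Bigl\{2,\frac1\lambda\Bigr\}\Bigr)\le\frac{1+p(1-\lambda)}{a}\le\frac1{a(1-p(1-\lambda))}.\qquad\square$$

**Lemma 7** *Let $A\supseteq A'$ be thick, $A\ne\emptyset$. There are convex polytopes $K'\subseteq K\subseteq[0,1]^n$, with $K$ nonempty and $K'$ possibly empty, such that:*

(i) *a large set $G$ reaches $A$ if and only if $Q(G)$ meets $K$, and it reaches $A'$ if and only if $Q(G)$ meets $K'$;*

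(ii) *every point of $K$ has at least $m$ coordinates greater than $\beta$.*

*Proof.* Let $\mathcal D$ consist of the nonempty sets among the $A[P]$ and $A'[P]$ with $|P|\le m$. There are at most $2^{mL+1}$ of them, each of measure at least $\varepsilon$. Choose $S$ at random as in Lemma 6. By Markov's inequality, the probability that $\rho(S,D)>3mL$ for some $D\in\mathcal D$ is at most

$$2^{mL+1}\cdot 2^{-3mL}/\varepsilon=2^{2-mL}<\tfrac12 .$$

The size of $S$ has expectation $8mL^2$ and variance at most $8mL^2$. By Chebyshev's inequality, $|S|<4mL^2$ has probability at most $1/(2mL^2)<1/2$. So we can fix a set $S$ with $|S|\ge4mL^2$ and $\rho(S,D)\le3mL$ for all $D\in\mathcal D$. Define

$$U=\{x\in\{0,1\}^n;\ \rho(S,x)\le3mL\},\qquad K=\operatorname{conv}(A\cap U),\qquad K'=\operatorname{conv}(A'\cap U).$$

Every member of $\mathcal D$ meets $U$. In particular $A=A[\emptyset]$ does, so $K\neq\emptyset$.

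For (i), one direction follows from $K\subseteq\operatorname{conv}(A)$. Conversely, let $G$ be large, and suppose that a convex combination $\sum_i\alpha_ix^{(i)}$ of points of $A$ lies in $Q(G)$. Put $P_i=\{h\in H-G;\ x^{(i)}_h=1\}$. Then $|P_i|\le m$ and $x^{(i)}\in A[P_i]$, so $A[P_i]$ belongs to $\mathcal D$ and contains a point $z^{(i)}$ of $U$. We have $z^{(i)}_h\ge x^{(i)}_h$ for all $h\notin G$. Hence $\sum_i\alpha_iz^{(i)}$ lies in $Q(G)\cap K$. The same argument applies to $A'$ and $K'$.

For (ii), note that every $y\in K$ satisfies $\sum_{h\in S}(1-y_h)\le3mL$, and all terms of this sum are nonnegative. A coordinate with $y_h\le\beta$ contributes at least $1/L$, so $S$ contains at most $3mL^2$ such coordinates. This leaves at least $mL^2\ge m$ coordinates greater than $\beta$. □

**Smoothing.** A convex program with sign constraints has the locality property when its objective function is strictly convex and differentiable. This is a familiar consequence of the optimality conditions; see, e.g., [GäS]. We choose an objective function which recognizes both $K$ and $K'$.

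**Lemma 8** *Let $K$ and $K'$ be as in Lemma 7. There is a differentiable function $f:\mathbb R^n\to\mathbb R$ which has a unique minimizer $y(G)$ on $Q(G)$ for every $G\subseteq H$, and for which the following holds with $g(G)=f(y(G))$.*

(i) *If $F\subseteq G$, then $g(F)\ge g(G)$, with equality if and only if $y(F)=y(G)$.*

(ii) *For $h\notin G$, we have $y(G+h)=y(G)$ if and only if $\partial_hf(y(G))=0$.*

(iii) *The number $g(G)$ determines whether $Q(G)$ meets $K$, and whether it meets $K'$.*

(iv) *If $Q(G)$ meets $K$, then $y(G)$ has at least $m$ coordinates greater than $\beta$.*

*Proof.* Choose $0<\eta\le1$ so small that two conditions hold. First, whenever a polyhedron $Q(G)$ misses $K$ or $K'$, its squared Euclidean distance from that polytope is at least $\eta$. This is possible because the polytopes are compact and there are finitely many closed sets $Q(G)$. Second, every point at squared distance less than $\eta$ from $K$ has at least $m$ coordinates greater than $\beta$. This is possible because the points with this property form an open set containing $K$.

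Put $\Lambda=3n/\eta$ and

$$f(y)=\Lambda^2\operatorname{dist}(y,K)^2+\Lambda\operatorname{dist}(y,K')^2+\|y\|^2,$$

where the middle term is omitted if $K'=\emptyset$. The squared distance from a nonempty closed convex set is convex and continuously differentiable. So $f$ is differentiable and strictly convex, and it tends to infinity with $\|y\|$. Thus $y(G)$ exists and is unique, and (i) follows from $Q(F)\subseteq Q(G)$.

A point $y\in Q(G)$ is the minimizer if and only if $\partial_jf(y)\ge0$ for all $j$, with equality whenever $j\in G$ or $y_j>\beta$. Passing from $G$ to $G+h$ only adds the requirement $\partial_hf(y)=0$. This proves (ii).

If $Q(G)$ meets $K'$, then evaluating $f$ at a common point gives $g(G)\le n$. If it misses $K'$ and $K'\ne\emptyset$, then $g(G)\ge\Lambda\eta=3n$. Similarly, if $Q(G)$ meets $K$, then $g(G)\le\Lambda n+n\le2\Lambda n$, and otherwise $g(G)\ge\Lambda^2\eta=3\Lambda n$. This proves (iii).

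Finally, $g(G)\le2\Lambda n$ implies $\operatorname{dist}(y(G),K)^2\le2n/\Lambda<\eta$, which gives (iv). □

**The bases.** For the *proof of Lemma* 2, we choose $K$, $K'$ and $f$ once for each pair $A\supseteq A'$. Let $G$ be a large set which reaches $A$ but not $A'$, and put

$$C(G)=\{h\in H;\ y(G)_h<\beta\}.$$

We have $C(G)\subseteq G$ because $y(G)\in Q(G)$. By Lemmas 7(i) and 8(iv), $|C(G)|\le n-m=\delta$. Let $B(G)$ consist of $C(G)$ and the $\delta-|C(G)|$ largest elements of $G-C(G)$. Equivalently, $B(G)$ maximizes $\sigma$ among the $\delta$-element sets between $C(G)$ and $G$. (This padding is a nondegenerate variant of Gärtner's trick in [MSW, Lemma 9].) We define

$$v_{A,A'}(G)=\bigl(-g(G),\ \sigma(B(G))\bigr).$$

Now consider a chain and the function $w$ in (3.1). When we deal with level $t$, the symbols $f$, $y$, $g$, $C$ and $B$ refer to the pair $A_{t-1}\supseteq A_t$. Lemmas 7(i) and 8(iii) give the following fact:

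$$\text{if $G$ has level $t$, $E$ is large, and $y(E)=y(G)$, then $E$ has level $t$.} \tag{4.1}$$

*Monotonicity.* Let $F\subseteq G$. There is nothing to prove unless $F$ is large and both sets have the same level. In that case $-g(F)\le-g(G)$ by Lemma 8(i). If equality holds, then $y(F)=y(G)$, and so $C(F)=C(G)$. The set $B(F)$ then lies between $C(G)$ and $G$, whence $\sigma(B(F))\le\sigma(B(G))$.

*Locality.* Let $G$ have level $t$, and let $h\notin G$. We claim that $w(G+h)=w(G)$ if and only if

$$\partial_hf(y(G))=0\quad\text{and}\quad h<b\ \text{ for all } b\in B(G)-C(G). \tag{4.2}$$

If the derivative is not zero, then $g(G+h)<g(G)$ by Lemma 8(i) and (ii). So $w(G+h)>w(G)$, whether the level rises or not. If the derivative is zero, then $y(G+h)=y(G)$. By (4.1) the level stays the same, and so do $g$ and $C$. In this case $w(G+h)=w(G)$ means $B(G+h)=B(G)$, which is the second condition in (4.2). This proves the claim.

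Now let $F\subseteq G$ with $w(F)=w(G)>-\infty$. The two sets have the same level, and $y(F)=y(G)$, $C(F)=C(G)$ and $B(F)=B(G)$. A constraint violated by $G$ lies outside both sets, and (4.2) reads the same for $F$ as for $G$. Hence it is violated by $F$.

*Simplicity.* Let $G$ be large. Since $C(G)\subseteq B(G)\subseteq G$, we have $y(G)\in Q(B(G))\subseteq Q(G)$, and therefore $y(B(G))=y(G)$. By (4.1), the sets $B(G)$ and $G$ have the same level. Also $B(B(G))=B(G)$, so $w(B(G))=w(G)$.

It follows that no set with more than $\delta$ elements is a basis. A set with fewer than $\delta$ elements has value $-\infty$. Every set with exactly $\delta$ elements has a larger value, so it is a basis. The last component of its value is its $\sigma$-value, so these bases have distinct values. The problem is thus simple, and $B(G)$ is the basis of $G$. This completes the proof of Lemma 2. □

## 5 Extensions

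**Larger subproblems.** Algorithms such as Clarkson's treat the solution of a whole subproblem as a single step. Theorem 3 covers such steps as well. Take $m=\lfloor\delta/2^{16}\rfloor$, $n=\delta+m$ and $k=\lceil m/2\rceil$. Then a deterministic algorithm needs $2^{\Omega(\delta)}$ steps, even if one step solves an arbitrary subproblem with up to $\delta+\lfloor m/2\rfloor$ constraints.

**Finite values.** Locality is not required for sets of value $-\infty$, but the construction does not depend on this exemption. We may give every set $G$ with $|G|<\delta$ the value $(0,0,\sigma(G))$ instead. Such a set shares its value with no other set, so locality now holds without exception. The problem remains basis-regular of dimension $\delta$. The new values are known in advance, so the lower bounds are unchanged.

**Random bits.** The theorem also determines how much randomness a subexponential algorithm needs. Let $n=\delta+\lfloor\delta/2^{16}\rfloor$. Suppose that an algorithm uses at most $r$ random bits and solves every simple problem with positive probability within $T$ primitive operations. Run it for $T$ operations on each of the $2^r$ bit strings, and check every output of size $\delta$ by Lemma 1(ii). This is a deterministic algorithm, and so $2^r(T+n)\ge2^{\Omega(\delta)}$.

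A matching upper bound follows from Newman's sampling argument [New]. In a simple problem, the results of the primitive operations depend only on the order of the $\delta$-element sets by value. There are at most $2^{n2^n}$ such orders. Stop the algorithm of [MSW] after four times the number of operations in (1.1); it then succeeds with probability at least $3/4$.

Draw $R$ independent outcomes of its random choices, where $R$ is the least power of two with $R\ge8n2^n$. By Hoeffding's inequality, for a fixed order the probability that fewer than half of them succeed is at most $e^{-R/8}<2^{-n2^n}$. So there is one list of $R$ outcomes of which at least half succeed for every order. Picking a member of this list takes $O(n)$ bits.

**Corollary 9** *For simple LP-type problems with $n=\delta+\lfloor\delta/2^{16}\rfloor$ constraints, $\Theta(\delta)$ random bits are necessary and sufficient to find the solution with probability at least $1/2$ using $2^{o(\delta)}$ violation tests and basis computations. In the upper bound, no other computation is counted.* □

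## 6 Discussion

We have shown that monotonicity, locality and basis regularity, which suffice for a randomized subexponential algorithm, do not suffice for a deterministic one. In particular, every deterministic pivot rule which sees only bases, violations and values takes exponentially many steps on some basis-regular LP-type problem. This remains true if the rule may use a subexponential number of primitive operations to select each step. A derandomization of (1.1) for a concrete problem must therefore use some further property of that problem.

We have made no attempt to optimize the constant $2^{-16}$. It would be interesting to know whether Corollary 5 extends to $n=2\delta$, where exhaustive search takes about $4^\delta$ operations. Our bound also does not grow with $n$ once $n$ is much larger than $\delta$, so it does not decide whether the coefficient of $n$ in a deterministic bound must be exponential in $\delta$. Finally, the proof needs the freedom to omit any $m$ constraints from a basis. It gives no bound for orientations of cubes, where a basis has to omit one constraint from each of $\delta$ prescribed pairs.
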